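# On the Worst-Case Error of the Corrected Timonov Algorithm for Univariate Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov's algorithm, as corrected by Hansen, Jaumard and Lu, evaluates a Lipschitz function at the peak point of its saw-tooth cover that most reduces the expected length of the region of indeterminacy, the unknown value being taken as uniformly distributed. These authors showed by an example that it can miss the global maximum. We determine by how much. Over all $L$-Lipschitz functions on $[a,b]$, the largest limiting error is exactly $\kappa L(b-a)$, where $\kappa=0.04322\ldots$ is given by explicit equations. The error is also at most $\left(\frac14-\frac1{16\ln 2}\right)L$ times the measure of the level set at which the algorithm stalls, and this constant is best possible, even for smooth functions. Hence the algorithm converges whenever all level sets have measure zero. Convergence can nevertheless be arbitrarily slow on polynomials of unrestricted degree.

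**Key words.** Global optimization, Lipschitz function, region of indeterminacy, worst-case error.

## 1. Introduction

The problem studied here is to compute

$$f^*=\max_{x\in[a,b]}f(x)\tag{1}$$

from exact values of $f$, when a constant $L>0$ is known such that

$$|f(x)-f(y)|\le L|x-y|\qquad(x,y\in[a,b]).\tag{2}$$

After evaluations at $x_1,\dots,x_k$, the *incumbent* $m_k=\max_i f(x_i)$ bounds $f^*$ from below, and the *saw-tooth cover* $F_k(x)=\min_i\{f(x_i)+L|x-x_i|\}$ bounds $f$ from above. Two neighbouring evaluation points are the *basis points* of a *tooth* of $F_k$. The maximum of $F_k$ between them is attained at the *peak point*. Piyavskii [7] and Shubert [10] always evaluate $f$ at the peak point of a highest tooth. The cost of their method is analysed by Hansen, Jaumard and Lu [5] and by Bouttier et al. [3]. Lower bounds for all methods that certify their accuracy are given by Bachoc, Cesari and Gerchinovitz [1] and by Zhao [13].

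Timonov [11] aims instead at shrinking the *region of indeterminacy* $\{F_k\ge m_k\}$. He treats the next value of $f$ as uniformly distributed over the values allowed by (2), and maximizes the expected reduction $\Delta$ in the length of this region. Hansen, Jaumard and Lu [4] computed $\Delta$ and found that it is maximized at a peak point, though not always at that of a highest tooth. The resulting method, to which our results refer, is the following.

**CORRECTED TIMONOV ALGORITHM**

*Initialization*

$k\leftarrow2$; $x_1\leftarrow a$; $x_2\leftarrow b$; compute $F_2$ and $m_2$;

*Splitting of teeth*

While $\max F_k-m_k>\varepsilon$ do

- among the teeth rising above $m_k$, choose a tooth $T_k$ whose peak point has the largest $\Delta$;
- $x_{k+1}\leftarrow$ peak point of $T_k$;
- compute $F_{k+1}$ and $m_{k+1}$; $k\leftarrow k+1$

EndWhile.

A *run* is any sequence produced with $\varepsilon=0$, ties being broken arbitrarily. For a run we write

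$$m=\lim m_k,\qquad G=\lim(\max F_k-m_k),$$

using the final values if the run is finite. Then $0\le f^*-m\le G$.

The main conclusion of [4] is that $m<f^*$ can occur. It rests on one piecewise-linear function, whose error is $L(b-a)/38$. We know of no later result on the size of the error, or on conditions under which this algorithm converges.

Related one-step rules have been studied for Gaussian models. Picheny [6] proposes one that reduces the expected volume of the set where the incumbent is beaten. Bect, Bachoc and Ginsbourger [2] prove that several rules of this kind are consistent almost surely under the Gaussian prior. Yarotsky [12] gives functions on which the expected improvement rule fails. These results do not cover Timonov's rule.

We prove that every run on a function satisfying (2) has

$$G\le\gamma L\,|\{f=m\}|,\qquad \gamma=\frac14-\frac1{16\ln2}=0.1598\ldots,\tag{3}$$

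where $|\cdot|$ denotes Lebesgue measure, and

$$G\le\kappa L(b-a),\qquad \kappa=\frac1{23.13\ldots}.\tag{4}$$

Neither constant can be lowered, even if $G$ is replaced by the true error $f^*-m$. The first is approached by $C^\infty$ functions, and the second is attained by a Lipschitz function.

Two ideas are borrowed. The mechanism of our examples, a plateau competing with a tooth whose basis points lie far below it, comes from [4]. Comparing an interval that is never split with intervals that shrink is a standard device in convergence proofs; see Pintér [8] and Sergeyev [9]. The additional work here lies in finding the limiting size of $\Delta$, which depends on all teeth at once and need not tend to zero on shrinking teeth.

Section 2 describes the evaluation points of an infinite run. Section 3 proves (3) and its sharpness. Section 4 proves (4), constructs a function attaining it, and compares evaluation counts with those of Piyavskii's algorithm. Section 5 keeps the restriction to peak points, replaces the uniform distribution by any fixed distribution without atoms, and determines when this restores convergence.

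## 2. Evaluation Points

Dividing $f$ by $L$, we assume $L=1$ in this section and in all proofs. We identify a tooth $T$ with the interval $[y,y']$ between its basis points. Its *top*, its *radius* and its *height* at step $k$ are

$$h_T=\frac{f(y)+f(y')+y'-y}{2},\qquad r_T=h_T-\max\{f(y),f(y')\},\qquad d_T=(h_T-m_k)_+ .$$

The radius is the distance from the peak point to the nearer basis point, and $d_T\le r_T\le|T|/2$. The tooth contributes a length $2d_T$ to the region of indeterminacy.

The admissible values at the peak point form the interval $[h_T-2r_T,h_T]$. A value $v$ there splits $T$ into two *children*, both with top $(h_T+v)/2$. The tooth $[a,b]$ has *generation* $0$, its children have generation $1$, and so on.

Let $d_T>0$, and model the value at the peak point as $V=h_T-2r_TU$, with $U$ a random variable in $[0,1]$. The split shortens the part of the region inside $T$ by $2\min\{d_T,|V-m_k|\}$, and raises the incumbent by $(V-m_k)_+$. So the expected reduction, or *score*, is

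$$\Delta_T=2\,\mathrm E\min\{d_T,|V-m_k|\}+2\sum_{S\ne T}\mathrm E\min\{d_S,(V-m_k)_+\},\tag{5}$$

where $S$ ranges over the teeth of $F_k$. Until Section 5, $U$ is uniform. Put

$$K(s)=1-\frac s2\quad(0\le s\le1),\qquad K(s)=\frac1{2s}\quad(s\ge1),\qquad \theta_T=\frac{d_T}{r_T}\le 1 .$$

Integration in (5) yields

$$\Delta_T=(2-\theta_T)d_T+\theta_T\sum_{S\ne T}d_SK(d_S/d_T),\tag{6}$$

which is the formula of [4, Corollary 2] in other notation. The function $K$ is decreasing, and $d'K(d'/d)\le\min\{d',d\}$.

We call $T$ *anchored* if one of its basis values equals $m_k$. Then $\theta_T=1$, and

$$\Delta_T=\frac{d_T}2+\sum_{S}d_SK(d_S/d_T),\tag{7}$$

where the sum now includes $S=T$.

A finite run has $G=0$, so consider an infinite one. Let $A$ be the set of accumulation points of $(x_k)$, and let $\mu=|A|$. A tooth arising in the run is *permanent* if it is never split, and *transient* otherwise. Its *final height* is $g_T=(h_T-m)_+$. Permanent teeth do not overlap, so their radii have a finite sum.

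**LEMMA 1.** *In an infinite run:*

*(a) $r_{T_k}\to0$, and $f=m$ on $A$.*

*(b) Every tooth satisfies $|A\cap T|\le2g_T$, and its children have final height at most $g_T/2$.*

*(c) The largest height of a transient tooth of $F_k$ tends to $0$, and the sum of the heights of these teeth tends to $\mu/2$.*

*(d) If $G>0$, some permanent tooth has final height $G$.*

*Proof.* (a) The point $x_{k+1}$ is at distance $r_{T_k}$ from $\{x_1,\dots,x_k\}$. These distances tend to $0$ by compactness. Moreover $m\ge f(x_{k+1})\ge m_k-2r_{T_k}$.

(b) On $A$ we have $F_k\ge f=m$. While $T$ is a tooth of $F_k$, the part of $T$ where $F_k\ge m$ has length $2g_T$. The top of a child is $(h_T+v)/2$ with $v\le m$.

(c) A transient tooth of $F_k$ equals $T_l$ for some $l\ge k$. Its height is therefore at most $\sup_{l\ge k}r_{T_l}$, which tends to $0$. Its part above $m_k$ is an interval of length $2d_T$ centred at $x_{l+1}$. For large $k$, these disjoint intervals all lie in any prescribed neighbourhood of the compact set $A$. So the upper limit of the sum is at most $\mu/2$. Conversely, $A$ misses the interior of each permanent tooth, so by (b) the sum is at least $\mu/2$.

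(d) For large $k$, a highest tooth of $F_k$ is permanent by (c), and its radius is at least $G$. There are only finitely many such teeth. One of them is highest infinitely often, and its final height is $G$. □

The next lemma says that near almost every point of $A$ the algorithm asymptotically performs bisection.

**LEMMA 2.** *In an infinite run, almost every $x\in A$ lies in a tooth $T^n(x)$ of each generation $n$, and there is a number $\rho(x)>0$ such that*

$$2^ng_{T^n(x)}\downarrow\rho(x),\qquad 2^n|T^n(x)|\to2\rho(x).$$

*For every tooth $T$ of generation $n$,*

$$\rho\le2^ng_T\ \text{ a.e. on }A\cap T,\qquad \int_{A\cap T}\frac{dx}{\rho(x)}\le2^{1-n}.\tag{8}$$

*Proof.* If $x\in A$ is not an evaluation point, every tooth containing it is eventually split. By Lemma 1(b), the sequence $2^ng_{T^n(x)}$ is nonincreasing; let $\rho(x)$ be its limit.

For $j\ge n$, the tooth $T$ has at most $2^{j-n}$ descendants $S$ of generation $j$. Each satisfies $|A\cap S|\le 2g_S$, so those with $g_S=0$ may be ignored. Hence

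$$\int_{A\cap T}\frac{dx}{2^jg_{T^j(x)}}\le2^{j-n}\cdot\frac2{2^j}=2^{1-n}.$$

Monotone convergence gives (8). In particular $\rho>0$ almost everywhere.

By Lebesgue's theorem, almost every $x\in A$ is a density point of $A$. Evaluation points approach such a point from both sides. Thus $|T^n(x)|\to0$ and $|A\cap T^n(x)|/|T^n(x)|\to1$. The remaining limit follows from $|A\cap T|\le2g_T\le|T|$. □

## 3. Convergence

For $t>0$, let $\langle t\rangle$ be the unique number of the form $2^lt$, with $l\in\mathbb Z$, that lies in $(\frac12,1]$. Both (3) and (4) come from the following family of inequalities.

**THEOREM 1.** *Let $H$ be a permanent tooth of an infinite run, with $g_H>0$, and put $\theta=g_H/r_H$. For every $\sigma>0$,*

$$(2-\theta)g_H+\frac{\theta\mu}2\le\frac12\int_A\Big(1-\frac12\langle\rho(x)/\sigma\rangle\Big)dx.\tag{9}$$

*Proof.* By (6) and Lemma 1(c), the lower limit of $\Delta_H$ is at least the left side of (9). Since $H$ remains available to the algorithm, the same is true of $\Delta_{T_k}$. We now bound $\Delta_{T_k}$ from above along a subsequence.

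For $\tau>0$, let $k(\tau)$ be the first step at which the chosen tooth has height at most $\tau$. This step exists by Lemma 1(a), and $k(\tau)\to\infty$ as $\tau\to0$. At step $k=k(\tau)$, formula (6) gives

$$\Delta_{T_k}\le2\tau+\sum_Sd_SK(d_S/\tau).$$

The permanent teeth contribute at most $\sum\min\{r_S,\tau\}$, which tends to $0$ with $\tau$. For the transient teeth, the differences $d_S-|A\cap S|/2$ are nonnegative and their sum tends to $0$, by Lemma 1(b) and (c). Let $d_\tau(x)$ be the height, at step $k(\tau)$, of the tooth containing $x$. Then

$$\Delta_{T_{k(\tau)}}\le\frac12\int_AK(d_\tau(x)/\tau)\,dx+o(1).\tag{10}$$

Take $\tau=\sigma2^{-N}$ with $N\to\infty$. Fix $x$ as in Lemma 2, write $s=\langle\rho(x)/\sigma\rangle=2^l\rho(x)/\sigma$, and suppose $s<1$. By Lemma 2, $|T^{N-l}(x)|/(2\tau)\to s$. So, for large $N$, the height of $T^{N-l}(x)$ is always below $\tau$, and this tooth is not split before step $k(\tau)$.

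At that step, therefore, the tooth containing $x$ is $T^n(x)$ for some $n\le N-l$. It follows that

$$d_\tau(x)\ge2^{-n}\rho(x)\ge s\tau,\qquad\text{so}\qquad K(d_\tau(x)/\tau)\le1-s/2 .$$

For all but countably many $\sigma$, the set of $x$ with $s=1$ is null. For these $\sigma$, (9) follows from (10) and the reverse Fatou lemma. The right side of (9) is right-continuous in $\sigma$ by dominated convergence, so (9) holds for all $\sigma$. □

**COROLLARY 1.** *Let $f$ satisfy (2). Every run has $G\le\gamma L|\{f=m\}|$. In particular, if all level sets of $f$ have measure zero, then $m=f^*$ and the algorithm stops for every $\varepsilon>0$. This is the case when $f$ is nonconstant and real-analytic.*

*Proof.* Suppose $G>0$, and take $H$ from Lemma 1(d). Average (9) with respect to $d\sigma/(\sigma\ln2)$ on $(\frac12,1]$. The mean of $\langle\rho/\sigma\rangle$ is $1/(2\ln2)$ for every $\rho$. With

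$$c=1-\frac1{4\ln2}=4\gamma=0.6393\ldots,$$

we obtain $(2-\theta)G\le(c-\theta)\mu/2$. Hence $\theta<c$ and

$$\mu\ge\frac{2(2-\theta)}{c-\theta}\,G>\frac4c\,G.\tag{11}$$

Finally, $A\subset\{f=m\}$ by Lemma 1(a). □

**THEOREM 2.** *For every $\gamma'\in(0,\gamma)$ there is a $C^\infty$ function on $[a,b]$, with $|f'|<L$, on which every run satisfies $f^*-m>\gamma'L|\{f=m\}|>0$.*

*Proof.* By rescaling, we may choose the interval. Take an integer $p\ge1$ and real numbers $0<D'<D<\frac12$ and $B>1$. Put

$$N=2^p-1,\qquad \lambda=1-2^{-p},\qquad [a,b]=[0,(2N+3)B-2D].$$

Divide $[0,2NB]$ into $N$ *cells* of length $2B$, numbered $i=N+1,\dots,2N$. We require the following of $f$.

- In cell $i$, it vanishes on the two end segments of length $2\lambda/i$, is negative between them, and equals $2/i-B$ at the midpoint.
- It is negative on $(2NB,(2N+1)B]$.
- On $H=[(2N+1)B,b]$, it equals $2D-B$ at both ends, has maximum $D'$, and has two zeros.

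Each prescribed change of value is strictly smaller than the distance available for it. So $f$ can be taken of class $C^\infty$ with $|f'|<1$.

Until $H$ is split, $m_k=0$. The teeth of generation $p$ are the $N$ cells and $[2NB,b]$. All teeth of generation at most $p$ are anchored and have height at least $B$. The children of cell $i$ have height $1/i$, and those of $[2NB,b]$ have height $D$. One of the latter is $H$, whose radius is $B-D$.

We show that $H$ is never chosen. While $H$ is present, at most $N$ teeth have generation at most $p$. Since splitting never increases the sum of the heights, the other teeth have total height at most $2D+\sum_i2/i$. Hence $\sum_S\min\{d_S,D\}\le(N+2)D+2$. By (6), for fixed $p$ and $D$, and uniformly over the steps,

$$\Delta_H\le2D+O(1/B).\tag{12}$$

If a tooth of generation at most $p$ is still present, its score is at least $B$, which exceeds $\Delta_H$ for large $B$.

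Otherwise, call a tooth *regular* if it overlaps one of the zero segments in an interval of positive length. In cell $i$, the peak points of regular teeth arise by repeated bisection of the two end segments of length $2/i$. By the choice of $\lambda$, these peak points lie on the zero segments. By induction, the regular teeth of cell $i$ are anchored and have heights of the form $2^{-n}/i$. They cover the zero segments, so their heights add up to at least $2\lambda/i$.

Let $T$ be a highest regular tooth, lying in cell $j$. A regular tooth $S$ of cell $i$ has $d_S/d_T\le\langle j/i\rangle$. Therefore (7) gives

$$\Delta_T\ge\lambda\sum_{i=N+1}^{2N}\frac{2-\langle j/i\rangle}{i}
=\lambda\Big(\sum_i\frac2i-\sum_{i\ge j}\frac j{i^2}-\sum_{i<j}\frac j{2i^2}\Big)
=2\ln2-\frac12+O(1/N),$$

uniformly in $j$.

Fix $D<\ln2-\frac14$, then take $p$ large, and then $B$ large. By (12), $H$ is never split, so $f^*-m=D'$. Also $|\{f=0\}|=4\lambda\sum_i1/i$, which tends to $4\ln2$ as $p\to\infty$. Since $D'$ can be arbitrarily close to $\ln2-\frac14=4\gamma\ln2$, the theorem follows. □

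## 4. Worst-Case Error

Define $\omega\in(0.248,0.249)$ and $z$ by

$$z=\frac{5(1-\omega^2)}{8\omega(2-\omega)},\qquad(1-\omega)\Big(4\ln z+\frac2z-z\Big)=1.\tag{13}$$

On this interval, the first equation makes $z$ a decreasing function of $\omega$ with values in $(1.34,1.35)$, where $4\ln z+2/z-z$ is increasing. So the left side of the second equation decreases, from $1.0015\ldots$ to $0.9967\ldots$. There is thus exactly one solution, namely $\omega=0.2483\ldots$ and $z=1.3482\ldots$. Put

$$R=\frac1\omega,\qquad P=\frac{R+1}4,\qquad \kappa=\frac1{5R+3}=0.04322\ldots$$

We shall use the bounds $4<R<4.04$ and $1.25<P<1.26$. The first equation of (13) can be written

$$\frac{5P(1-\omega)}{2z}=2-\omega.\tag{14}$$

**THEOREM 3.** *(i) Every run of the corrected Timonov algorithm on a function satisfying (2) has $f^*-m\le G\le\kappa L(b-a)$.*

*(ii) There is a function satisfying (2) on which every run has $f^*-m=\kappa L(b-a)$.*

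*Proof of (i).* Suppose $G>0$. Rescaling $x$ and $f$ by the same factor, we may assume $G=1$. Let $H$ be permanent with $g_H=1$, and write $r=r_H\ge1$ and $\theta=1/r$. Suppose, for a contradiction, that

$$\ell=b-a<5R+3<23.2 .$$

By (11), $\mu>6.25$.

Both basis values of $H$ are at most $m+1-r$. Since $[a,b]$ is split, $H$ has a parent, whose peak point is a basis point of $H$. So the final height $g$ of this parent satisfies $g\ge r+1$.

*The generation of $H$ is 2.* If it were $1$, the sibling of $H$ would contain almost all of $A$, giving $\mu\le2$. If it were at least $3$, Lemma 1(b) would give $\ell\ge8g\ge8(r+1)$. Then $r<1.9$ and $\theta>0.526$, and (11) would give $\mu>25>\ell$, which is impossible.

*Bounds on $r$ and $g$.* From the formulas for the tops of $[a,b]$ and of its children,

$$\ell=4g+(m-f(a))+(m-f(b))+2(m-f(x_3)).$$

One of $a$, $b$, $x_3$ is a basis point of $H$, so $\ell\ge4g+r-1\ge5r+3$. Consequently, with $\hat g=\max\{g,4\}$,

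$$r<R,\qquad \hat g<R+1+\frac{R-r}4.\tag{15}$$

Apart from finitely many points, $A$ lies in two teeth. One is the sibling $J$ of the parent of $H$, of generation $1$ and final height $g$. The other is the sibling $J'$ of $H$, of generation $2$ and final height $1$. Put $t(x)=\rho(x)/(2\hat g)$ on $A\cap J$, and $t(x)=\rho(x)/\hat g$ on $A\cap J'$. By (8),

$$0<t(x)\le1\ \text{ a.e.},\qquad\int_A\frac{dx}{t(x)}\le2\hat g+\frac{\hat g}2=\frac{5\hat g}2.\tag{16}$$

*Averaging over $\sigma$.* Let $\pi$ be the measure on $[1/z,1]$ with density

$$4(1-\omega)\Big(\frac1\sigma-\frac1{z\sigma^2}\Big)$$

and an atom of mass $(1-\omega)(4-z-2/z)>0$ at $1$. By (13) it is a probability measure. Direct integration gives

$$\int\frac{d\pi}\sigma=(1-\omega)z,\qquad\int_{\sigma<t}\frac{d\pi}\sigma=(1-\omega)\Big(2z-\frac4t+\frac2{zt^2}\Big)\quad\Big(\frac1z\le t\le1\Big).$$

Define

$$\psi(t)=t\int\Big(1-\omega-\frac12\langle t/\sigma\rangle\Big)d\pi(\sigma).$$

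For $\frac12<t\le1$, the number $\langle t/\sigma\rangle$ equals $t/\sigma$ if $\sigma\ge t$, and $t/(2\sigma)$ otherwise. Hence

$$\psi(t)=(1-\omega)\Big(t-\frac{zt^2}2\Big)\ \text{ on }\Big(\frac12,\frac1z\Big],\qquad\psi(t)=\frac{1-\omega}{2z}\ \text{ on }\Big[\frac1z,1\Big].$$

Since $\psi(t/2)=\psi(t)/2$, we have $\psi\le(1-\omega)/(2z)$ on all of $(0,1]$.

Apply (9) with $\hat g\sigma$ in place of $\sigma$, and integrate with respect to $\pi$. Using (16) and (14),

$$2-\theta+\frac{(\theta-\omega)\mu}2\le\frac12\int_A\frac{\psi(t(x))}{t(x)}\,dx\le\frac{5\hat g(1-\omega)}{8z}=(2-\omega)\frac{\hat g}{R+1}.$$

Subtracting $2-\omega$ and using (15),

$$(\theta-\omega)\Big(\frac\mu2-1\Big)<\frac{(2-\omega)(R-r)}{4(R+1)}<\frac{R-r}{2R}.$$

But $\theta-\omega=(R-r)/(rR)>(R-r)/R^2$. Thus $\mu<R+2<6.25$, a contradiction. □

*Proof of (ii).* We prescribe values at successive peak points, each admissible for its tooth. The prescribed data then satisfy (2). They extend to a function satisfying (2), for instance the infimum of $f(y)+|x-y|$ over the prescribed points $y$.

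*The first teeth.* Let $[a,b]=[0,5R+3]$ and $g=R+1=4P$. Set

$$f(0)=f(2g)=0,\qquad f(3g)=f(b)=1-R.$$

The peak point of $[a,b]$ is $2g$, and that of $[2g,b]$ is $3g$. We obtain three teeth:

- $J=[0,2g]$, of height $4P$;
- $J'=[2g,3g]$, of height $1$;
- $H=[3g,b]$, of height $1$ and radius $R$.

(With $7$ in place of $R$, this is how the example of [4] begins.) Give $f$ the value $1$ at the peak point of $H$. All other prescribed values will be at most $0$. It therefore suffices to ensure that $H$ is never split.

*A target profile.* For $0\le u\le5$ put

$$\beta=\frac{4z-z^2-2}{10},\qquad\zeta(u)=\min\{z,1+\beta u\},\qquad\varphi(u)=\frac P{\zeta(u)}.$$

Since $\beta>0.15$, the function $\varphi$ is nonincreasing and equals $P/z<1$ on $[4,5]$. We claim that for every $\tau>0$,

$$\int_0^5\varphi(u)\Big(1-\omega-\frac12\langle\varphi(u)/\tau\rangle\Big)du\ge2-\omega.\tag{17}$$

Under Lebesgue measure on $[0,5]$, the distribution of $\zeta$ has density $1/\beta$ on $[1,z]$ and an atom of mass $z(2-z)/(2\beta)$ at $z$. Thus

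$$\int_0^5\frac{du}{\zeta}=\frac{\ln z+1-z/2}{\beta},\qquad\int_0^5\frac{du}{\zeta^2}=\frac1{2\beta}.$$

Write $\tau=2^lP/t$ with $l\in\mathbb Z$ and $1\le t<2$. Then $\langle\varphi/\tau\rangle$ equals $t/\zeta$ where $\zeta\ge t$, and $t/(2\zeta)$ elsewhere. For $t\le z$,

$$\int_0^5\frac{\langle\varphi/\tau\rangle}{\zeta}\,du=\frac t\beta\Big[\Big(\frac1t-\frac12\Big)+\frac12\Big(1-\frac1t\Big)\Big]=\frac1{2\beta}.$$

For $t>z$ the same integral equals $t/(4\beta)<1/(2\beta)$. By (13) and (14), the left side of (17) is therefore at least

$$\frac P\beta\Big[(1-\omega)\Big(\ln z+1-\frac z2\Big)-\frac14\Big]=\frac P\beta\,(1-\omega)\,\frac{4z-z^2-2}{4z}=2-\omega .$$

*The teeth $J$, $J'$ and their descendants.* Each of these teeth $T$ will be anchored and will carry a *label* $E_T\subset[0,5]$, whose measure $w_T$ is a power of $2$. Up to null sets, the labels of two children will partition the label of their parent.

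A *block* is a tooth with both basis values $0$, whose label is an interval $[u,u+w)$, and whose height $d$ is at least $w\varphi(u)$. The tooth $J$ is a block with label $[0,4)$. It is treated by the following rules, as is every tooth declared a block below.

1. The peak point $\xi$ of the block receives the admissible value $w\varphi(u)-d\le0$. Its two children $C_1^0$ and $C_1^1$ then have height $w\varphi(u)/2$.

2. For $i\in\{0,1\}$ and $n\ge2$, the peak point of $C_{n-1}^i$ receives the value $0$. Both children have height $w2^{-n}\varphi(u)$. The child having $\xi$ as a basis point is called $C_n^i$, and the other is called $Q_n^i$.

3. The tooth $Q_n^i$ has both basis values $0$. It receives the label
$$\big[u+(2+i)w2^{-n},\ u+(3+i)w2^{-n}\big),$$
and is a block because $\varphi$ is nonincreasing. The label of $C_n^i$ is the union of the labels of the $Q_j^i$ with $j>n$, and has measure $w2^{-n}$.

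The tooth $J$, and every tooth $T$ created by these rules, satisfies

$$d_T=w_T\varphi(u_T),\qquad E_T\subset[u_T,u_T+4w_T]\tag{18}$$

for some $u_T\ge0$. For $J$ take $u_T=0$, and for $C_n^i$ and $Q_n^i$ take $u_T=u$.

For $J'$, put $C'_0=J'$ and give the value $0$ to the peak point of each $C'_{n-1}$, $n\ge1$. Its children have height $2^{-n}$. The child having $3g$ as a basis point is $C'_n$. The other, $Q'_n$, is a block with label $[4+2^{-n},4+2^{1-n})$. The label of $C'_n$ is $(4,4+2^{-n})$ for $n\ge0$.

We call the teeth $C'_n$ and $Q'_n$ *exceptional*. In place of (18), they satisfy $d_T=w_T$ and $E_T\subset[4,4+2w_T]$.

*The tooth $H$ is never chosen.* Consider any step at which $H$ is present. The labels of the other teeth partition $[0,5]$ up to a null set. Define $\tilde\varphi(u)=d_S/w_S$ for $u\in E_S$. Then

$$\tilde\varphi\ge\varphi,\qquad\int_0^5\tilde\varphi\,du=\sum_{S\ne H}d_S .$$

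Let $T$ be a highest tooth other than $H$, and let $\tau=d_T$. Every $w_S$ is then at most $\bar w=\tau z/P$.

On the labels of the non-exceptional teeth, (18) gives $\tilde\varphi(u)\le\varphi((u-4\bar w)_+)$. The exceptional labels lie in $[4,4+2\bar w]$, and on them $\tilde\varphi=1$. Since $\varphi$ decreases from $P$ to $P/z$,

$$\int_0^5(\tilde\varphi-\varphi)\,du\le4\bar w\Big(P-\frac Pz\Big)+2\bar w\Big(1-\frac Pz\Big)=\tau\Big[4(z-1)+2\Big(\frac zP-1\Big)\Big]<2\tau .$$

As $\theta_H=\omega<\frac14$, formula (6) yields

$$\Delta_H<2-\omega+\omega\int_0^5\varphi\,du+\frac\tau2.\tag{19}$$

On the other hand, $d_S/\tau\le\langle\tilde\varphi/\tau\rangle$ on $E_S$, because $d_S\le\tau$ and $w_S$ is a power of $2$. The map $t\mapsto t(1-\frac12\langle t/\tau\rangle)$ is nondecreasing: its derivative is $1-\langle t/\tau\rangle\ge0$, and its jumps are upward. So (7) gives

$$\Delta_T\ge\frac\tau2+\int_0^5\tilde\varphi\Big(1-\frac12\langle\tilde\varphi/\tau\rangle\Big)du\ge\frac\tau2+\int_0^5\varphi\Big(1-\frac12\langle\varphi/\tau\rangle\Big)du.$$

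Together with (17) and (19), this shows that $\Delta_T>\Delta_H$. Thus every run has $m=0$, whereas $f^*\ge1=\kappa(b-a)$. Equality holds by (i). Rescaling gives the result for any interval and any $L$. □

The algorithm therefore stops on every function satisfying (2) when $\varepsilon>\kappa L(b-a)$. For $0<\varepsilon<\kappa L(b-a)$, it may run forever without finding an $\varepsilon$-optimal point. Below this threshold, no fixed number of evaluations suffices even for polynomials.

**COROLLARY 2.** *Let $0<\varepsilon<\kappa L(b-a)$ and $N\ge2$. There is a polynomial satisfying (2), depending on $\varepsilon$ and $N$, on which every run has $m=f^*$ but $f^*-m_N>\varepsilon$.*

*Proof.* Let $f$ be the function of Theorem 3(ii), and let $f_n$ be its Bernstein polynomials on $[a,b]$. They converge uniformly to $f$. They satisfy (2), since their derivatives are convex combinations of difference quotients of $f$. For large $n$ they are nonconstant, so Corollary 1 gives convergence.

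Suppose that, for infinitely many $n$, some run on $f_n$ reaches error at most $\varepsilon$ within $N$ evaluations. Every tooth met in a run on $f$ has positive height. Near such a configuration, the peak points and the scores (6) depend continuously on the data. By induction on $k\le N$, passing to a subsequence at each step, the first $k$ points of these runs exist and converge to the first $k$ points of a run on $f$. That run has error at most $\varepsilon$ after $N$ evaluations, contrary to Theorem 3(ii). □

In Piyavskii's algorithm, each new point is more than $\varepsilon/L$ away from the earlier ones. For $\varepsilon=L(b-a)/24$ it thus needs at most 25 evaluations. By Corollary 2, the corrected Timonov algorithm has no such bound at this tolerance over the polynomials satisfying (2). So the close agreement of the two counts in convergent cases, suggested in [4, Section 3], does not hold in general.

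## 5. Other Distributions

Let $U$ now have any distribution on $[0,1]$ without atoms, the same for every tooth and every step. The event $U<\frac12$ means that the new value exceeds both basis values of the tooth. The following result is qualitative; the constants $\gamma$ and $\kappa$ were obtained for the uniform case only.

**THEOREM 4.** *Let the algorithm choose among peak points according to (5), with a fixed distribution of $U$ without atoms.*

*(i) If $f$ satisfies (2) and all its level sets have measure zero, every run has $G=0$.*

*(ii) If $\Pr(U<\frac12)=0$, every run on a function satisfying (2) has $G=0$.*

*(iii) If $\Pr(U<\frac12)>0$, there is a $C^\infty$ function satisfying (2) on which every run has $m<f^*$.*

*Proof.* (i) The proof of Lemma 1 does not use the scores. Suppose $G>0$, and let $H$ be permanent with $g_H=G$. By (5), and because $U$ has no atoms,

$$\liminf\Delta_{T_k}\ge2\,\mathrm E\min\{G,|G-2r_HU|\}>0 .\tag{20}$$

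With $d=d_{T_k}\to0$, we also have $\Delta_{T_k}\le2d+2\sum_S\min\{d_S,d\}$. The upper limit of this bound is at most $\mu$, by Lemma 1(c) and the summability of the permanent radii. Hence $|\{f=m\}|\ge\mu>0$.

(ii) Here $V\le m_k$ almost surely, and the sum in (5) vanishes. So $\Delta_{T_k}\le2d_{T_k}\to0$, and (20) excludes $G>0$.

(iii) Let $\eta=\mathrm E(1-2U)_+>0$. For an anchored tooth $T$ we have $(V-m_k)_+=d_T(1-2U)_+$, so (5) gives

$$\Delta_T\ge2\eta\sum_{S:\,d_S\le d_T}d_S .$$

Use the function in the proof of Theorem 2, with $p=1$ and $D<\eta/2$. While $H$ is present, either the single cell is unsplit and has score at least $2\eta B$, or a highest regular tooth has score at least $\eta$. Meanwhile

$$\Delta_H\le2D+2\Pr\Big(U<\frac D{2(B-D)}\Big)\sum_{S\ne H}\min\{d_S,D\}.$$

The sum is at most $3D+2$, and the probability tends to $0$ as $B\to\infty$. So $\Delta_H<\eta$ at every step once $B$ is large. Then $H$ is never split, and $m=0<f^*$. □
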